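\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Testing Stable Nash Equilibria in the Gale-Shapley Game:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ men and $n$ women with true preferences $P$ submit preferences $Q$ to the men-proposing Gale-Shapley algorithm, all lists being strict and complete. Can some woman, by permuting her own list, obtain a partner she truly prefers, in a matching that is stable for $P$? Gupta, Iwama and Miyazaki showed that this can be decided in $O(n^4)$ time. We give a short, self-contained proof of their theorem. Both of its parts, that a simple search finds every partner a woman can attain and that her partner determines the whole matching, follow from one elementary comparison between two runs of the Gale-Shapley algorithm.
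\end{abstract}

\section{Introduction}

In the \emph{stable marriage problem} of Gale and Shapley \cite{GS62}, every man ranks the women and every woman ranks the men. One looks for a matching in which no man and woman would both rather be with each other. The men-proposing Gale-Shapley algorithm (GS-M) finds such a matching for the lists it is given. Since those lists need not be the true ones, the algorithm defines a game. In this game a woman can sometimes gain by lying, even if she has to submit a complete list.

For example, let the submitted lists $Q$ be those of Figure~\ref{fig:example}. GS-M returns $\{(1,a),(2,b),(3,c)\}$. Woman $a$ ranks man $2$ first, but he never proposes to her. If she submits $(2,3,1)$ instead, she rejects $1$ in favor of $3$. Then $1$ displaces $2$ at $b$, and $2$ comes to $a$. The outcome is $\{(1,b),(2,a),(3,c)\}$. If the true preferences $P$ equal $Q$, this outcome is stable for $P$. Suppose instead that $P$ differs from $Q$ only in that the true list of $b$ is $(2,1,3)$. Then $2$ and $b$ block every matching in which $a$ gains.

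\begin{figure}[ht]
\[
\begin{array}{|c|ccc|c|ccc|}
\hline
\text{Men} & \multicolumn{3}{c|}{Q(M)} & \text{Women} & \multicolumn{3}{c|}{Q(W)}\\
\hline
1: & a & b & c & a: & 2 & \underline{1} & 3\\
2: & b & a & c & b: & 1 & \underline{2} & 3\\
3: & a & c & b & c: & \underline{3} & 1 & 2\\
\hline
\end{array}
\]
\caption{Submitted lists, with each woman's partner under GS-M underlined.}
\label{fig:example}
\end{figure}

Gupta, Iwama and Miyazaki \cite{GIM15} call $Q$ a \emph{$P$-stable Nash equilibrium} if no woman has a profitable permutation of her list whose outcome is stable for $P$. Their main theorem is that, for strict and complete lists, this can be tested in $O(n^4)$ time, although each woman has $n!$ lists to choose from. (See also \cite{GIM16}, where the property is called \emph{total stability}. Our comparisons and statement numbers refer to \cite{GIM15}.)

\paragraph{Our Contributions:}
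We give a simpler proof of this theorem, with the same hypotheses and the same running time. The theorem and the algorithms are not new. Two facts about a woman $w$ have to be established, with all other lists held fixed:
\begin{enumerate}
\item[(i)] the search of Teo, Sethuraman and Tan \cite{TST01}, which repeatedly moves a proposer to the front of her list, finds every partner she can attain;
\item[(ii)] two lists that give her the same partner give the same matching.
\end{enumerate}
In \cite{GIM15}, fact (i) takes three lemmas. The first compares the sequences of proposals that $w$ receives and their increasing subsequences. The second uses man-optimality to transfer a proposer from one list to another. The third follows an increasing subsequence through the recursion. Fact (ii) is a fourth lemma, proved by two further stability arguments.

We obtain both facts from one statement, Lemma~\ref{lem:compare}: \emph{if a list $L$ gives $w$ the partner $x$, then under any list $L'$, every proposal made before she rejects $x$ is also made under $L$.} Its closest relative is \cite[Lemma~2]{GIM15}, in which $x$ heads both lists and only proposals to $w$ are considered. Allowing $L'$ to be arbitrary lets us compare it directly with a list found by the search, so no subsequences or intermediate lists are needed. Including the proposals to all women lets us prove the lemma by looking at the first exception, and it makes (ii) immediate. We never use that the output of GS-M is man-optimal, or even that it is stable.

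\paragraph{Related Work:}
Teo, Sethuraman and Tan \cite{TST01} introduced the search in order to find the best partner that a woman can attain by a permutation. Kobayashi and Matsui \cite{KM10} use reachability in a \emph{suitor graph} to decide whether a set of women can induce a prescribed matching. Vaish and Garg \cite{VG17} show that, when everyone else is truthful, an optimal permutation preserves stability; here the others may lie, and lists that are not optimal must be examined too. Hosseini, Umar and Vaish \cite[Lemma~1]{HUV22} show that every matching a woman can induce is induced by moving some two men to the top of her list. Trying all such pairs solves our problem, but in $O(n^5)$ time.

The proof of Lemma~\ref{lem:compare} adapts the first-rejection argument by which Gale and Shapley \cite{GS62} proved man-optimality. Similar reasoning has been used before to compare two runs. Gonczarowski and Friedgut \cite{GF13} use it for their sisterhood theorem, which also implies (ii). Kupfer \cite[Lemma~1]{Kup26} uses it to compare an arbitrary report with the report that rejects everyone. In economics, property (ii) is known as \emph{non-bossiness} for the side that receives proposals; see Afacan and Dur \cite{AD15}. We use none of these results.

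\section{Preliminaries}

Let $M$ be a set of $n$ men and $W$ a set of $n$ women. A \emph{list} is a strict ordering of the whole opposite side. A \emph{strategy} $Q$ assigns a list $Q(a)$ to each person $a$. We write $(Q(-w),L)$ for the strategy obtained from $Q$ by replacing the list of woman $w$ with $L$.

GS-M starts with everyone single. While some man is single, the single man of smallest index proposes to the first woman on his list who has not rejected him. If she is single, she holds him. Otherwise she holds the better of him and the man she was holding, and rejects the other, who becomes single. GS-M takes $O(n^2)$ time and ends with a perfect matching \cite{GS62,GI89}. We denote this matching by $\mu_Q$, and the partner of $a$ in a matching $\mu$ by $\mu[a]$. Two properties are immediate from the rules.
\begin{enumerate}
\item[(A)] Each man proposes down his list, moves on only when rejected, and makes his last proposal to his final partner.
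\item[(B)] From her first proposal on, each woman holds the best man, according to her submitted list, who has proposed to her so far. She never holds a man whom she has rejected.
\end{enumerate}

Let $P$ be the true strategy. A perfect matching $\mu$ is \emph{$P$-stable} if there is no pair $(m,w)$ such that $w$ precedes $\mu[m]$ in $P(m)$ and $m$ precedes $\mu[w]$ in $P(w)$. With tables of ranks, this can be checked in $O(n^2)$ time. A strategy $Q'=(Q(-w),L)$ is a \emph{$P$-stable manipulation} of $Q$ by $w$ if $\mu_{Q'}$ is $P$-stable and $\mu_{Q'}[w]$ precedes $\mu_Q[w]$ in $P(w)$. If no woman has one, $Q$ is a \emph{$P$-stable Nash equilibrium}. No relation between $P$ and $Q$ is assumed.

\begin{description}
\item[Problem:] On input $P$ and $Q$, decide whether $Q$ is a $P$-stable Nash equilibrium.
\end{description}

When $Q$ and $w$ are fixed, the \emph{run of $L$} is the execution of GS-M on $(Q(-w),L)$, and $\mu_L$ is its outcome. A man is \emph{active in $L$} if he proposes to $w$ in this run. He is \emph{attainable} if he equals $\mu_L[w]$ for some list $L$.

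\section{Listing attainable partners}

Fix $Q$ and $w$. Algorithm~\ref{alg:explore} is the search of \cite{TST01,GIM15}, slightly streamlined. Whenever it sees a new man propose to $w$, it moves him to the front of the current list and tries the resulting list.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{A strategy $Q$ and a woman $w$}
\KwOut{A set $N$ of men, and a list $L_x$ for each $x\in N$}
$N\leftarrow\emptyset$\;
$\mathbf{Explore}(Q(w))$\;
\Return{$N$ and $(L_x)_{x\in N}$}\;
\BlankLine
\Proc{$\mathbf{Explore}(L)$}{
  Run GS-M on $(Q(-w),L)$\;
  \ForEach{man $y$ active in $L$}{
    \If{$y\notin N$}{
      Add $y$ to $N$, and let $L_y$ be $L$ with $y$ moved to the front\;
      $\mathbf{Explore}(L_y)$\;
    }
  }
}
\caption{Listing the attainable partners of $w$ \cite{TST01,GIM15}}
\label{alg:explore}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{GIM15}}]\label{thm:list}
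Algorithm~\ref{alg:explore} takes $O(n^3)$ time. The set $N$ it returns is the set of attainable men, and $\mu_{L_x}[w]=x$ for every $x\in N$.
\end{theorem}

The proof rests on the following comparison of two runs.

\begin{lemma}\label{lem:compare}
Let $L$ and $L'$ be lists of $w$, and let $x=\mu_L[w]$. Every proposal, to any woman, that is made in the run of $L'$ while $w$ has not yet rejected $x$ is also made in the run of $L$.
\end{lemma}

\begin{proof}
Suppose not, and consider the first exception, a proposal by a man $m$. Let $v=\mu_L[m]$. By (A), this proposal goes to a woman below $v$ on his list, so $v$ has already rejected $m$ in the run of $L'$. We have $v\neq w$, since otherwise $m=x$, whom $w$ has not yet rejected. Hence $v$ uses the list $Q(v)$ in both runs. She rejected $m$ for a man $m'$ who precedes him in $Q(v)$. The proposal of $m'$ to $v$ came before the first exception, so it is also made in the run of $L$. By (B), $v$ cannot end that run with $m$, a contradiction.
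\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
$\mathbf{Explore}$ is called once at the start and once for each man added to $N$. So there are at most $n+1$ runs of GS-M, and the time is $O(n^3)$.

Suppose that $y$ is added to $N$ by $\mathbf{Explore}(L)$, so that $y$ is active in $L$. The lists $L$ and $L_y$ order the men other than $y$ in the same way. Their runs therefore coincide until $y$ has proposed to $w$. As $y$ heads $L_y$, (B) gives $\mu_{L_y}[w]=y$. Thus every man in $N$ is attainable.

Conversely, let $L'$ be any list. We show that every man active in $L'$, and in particular $\mu_{L'}[w]$, lies in the final set $N$. Otherwise, consider the first moment in the run of $L'$ at which a man $y\notin N$ proposes to $w$. There is a man $x\in N$ whom she has not yet rejected. Indeed, if she holds someone, he proposed before $y$ and will do. If she holds no one, she has rejected no one, and we take $x=\mu_Q[w]\in N$. Since $\mu_{L_x}[w]=x$, Lemma~\ref{lem:compare} shows that $y$ is active in $L_x$. But then $\mathbf{Explore}(L_x)$ ensures that $y\in N$, a contradiction.
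\end{proof}

\begin{remark}
The proof also covers the search exactly as written in \cite{GIM15}. That version starts from $L_{x_1}$, where $x_1$ is the first man active in $Q(w)$, and in the run of $L_x$ it scans only the men who propose to $w$ after $x$. Nobody proposes to her before $x_1$. For $x\ne x_1$, a man who proposes to her before $x$ is also active in the list from which $L_x$ was made. By induction on the order in which the lists are made, every man active in some $L_x$ still ends up in $N$. The proof above then applies, with $x=x_1$ when $w$ holds no one.
\end{remark}

\section{Testing for a $P$-Stable Nash Equilibrium}

Algorithm~\ref{alg:test} solves the Problem by examining one list for each woman and each of her attainable partners.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{The true strategy $P$ and the stated strategy $Q$}
\KwOut{Whether $Q$ is a $P$-stable Nash equilibrium}
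Compute $\mu_Q$\;
\ForEach{$w\in W$}{
  Compute $N$ and $(L_x)_{x\in N}$ for $w$ by Algorithm~\ref{alg:explore}\;
  \ForEach{$x\in N$ who precedes $\mu_Q[w]$ in $P(w)$}{
    \If{$\mu_{L_x}$ is $P$-stable}{\Return{``No''}\;}
  }
}
\Return{``Yes''}\;
\caption{The equilibrium test \cite{GIM15}}
\label{alg:test}
\end{algorithm}

One list per partner is enough, by the following consequence of Lemma~\ref{lem:compare}.

\begin{lemma}[{cf.\ \cite[Lemma~4]{GIM15}}]\label{lem:unique}
Fix $Q$ and $w$. If two lists $L$ and $L'$ of $w$ satisfy $\mu_L[w]=\mu_{L'}[w]$, then $\mu_L=\mu_{L'}$.
\end{lemma}

\begin{proof}
In neither run does $w$ reject her common final partner. By Lemma~\ref{lem:compare}, applied in both directions, the two runs have the same set of proposals. By (A), every man has the same final partner in both.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{GIM15}}]\label{thm:main}
For any strategies $P$ and $Q$ of $n$ men and $n$ women with strict and complete lists, Algorithm~\ref{alg:test} decides in $O(n^4)$ time whether $Q$ is a $P$-stable Nash equilibrium.
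\end{theorem}

\begin{proof}
Each of the $n$ women requires one call of Algorithm~\ref{alg:explore}, and at most $n$ further runs of GS-M and stability checks. This takes $O(n^3)$ time per woman and $O(n^4)$ in total.

If the algorithm answers ``No'' at $w$ and $x$, then $(Q(-w),L_x)$ is a $P$-stable manipulation, because $\mu_{L_x}[w]=x$. Conversely, let $(Q(-w),L')$ be a $P$-stable manipulation by some woman $w$, and put $x=\mu_{L'}[w]$. Then $x$ precedes $\mu_Q[w]$ in $P(w)$. Theorem~\ref{thm:list} gives $x\in N$ and $\mu_{L_x}[w]=x$, so $\mu_{L_x}=\mu_{L'}$ by Lemma~\ref{lem:unique}. This matching is $P$-stable, and the algorithm answers ``No''.
\end{proof}

\end{document}
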